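# Social networks, confirmation bias and faster learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Gallo and Langtry, confirmation bias makes DeGroot learners cut links to neighbours with distant initial beliefs and keep the weight for themselves. In a reversible network this weakly raises every eigenvalue. We show that it can nevertheless make beliefs converge much faster, and we determine by how much when each of the $n$ agents puts weight at least $1/2$ on herself. For a small fixed tolerance, doubled for the unbiased society, the largest factor by which the bias shortens the time to consensus has order $(\log n)^{3/2}$ in symmetric networks and $n^{3/2}$ in reversible networks. Without reversibility it is unbounded. With i.i.d. initial beliefs on a reversible network, the largest speed-up in learning their mean is $\sqrt n$, up to logarithmic factors and a constant factor in the tolerance. The bias can also prevent a shock election that would otherwise occur after order $n^{3/2}$ periods.

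---

> *The human understanding when it has once adopted an opinion … draws all things else to support and agree with it.*
>
> Francis Bacon, *Novum Organum*, Book I, Aphorism 46.

People who stop listening to their opponents should take longer to agree with them. Gallo and Langtry (2020) give this intuition a precise form. Their agents average their neighbours' beliefs, but first drop any neighbour whose initial belief is too far from their own. In a reversible network, doing so weakly raises every eigenvalue. They conclude that, when agents listen mostly to themselves, confirmation bias lengthens a consensus time defined from the powers of the network matrix. They also simulate the time that the beliefs themselves take to converge. In the 10,000 instances of their benchmark run, the bias never shortens it.

This paper asks how far their comparison extends from the network to the beliefs. Eigenvalues cannot answer the question, because a given vector of beliefs need not load on the slow eigenvectors of the biased network. We construct societies in which the bias makes learning much faster, and we prove that no society does substantially better. Throughout, every agent puts weight at least $1/2$ on herself.

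Our main result is for symmetric networks. There are societies with bounded degrees, equal link weights and three initial opinions in which, under the bias, the range of beliefs shrinks by a factor $17/18$ in every period. Without the bias, the range stays above a positive constant for order $(\log n)^{3/2}$ periods. We prove a matching upper bound for every symmetric network and every vector of beliefs. In reversible networks the corresponding order is $n^{3/2}$. Without reversibility there is no bound, even for four agents.

These examples choose the beliefs together with the network. We next fix a reversible network and draw the beliefs independently. For any strength of the bias in $(0,1)$ and uniform beliefs, a suitable network still gives a speed-up of order $\sqrt{n/\log n}$ with probability close to one. Up to a constant factor in the tolerance, the speed-up in learning the mean signal is at most of order $\sqrt n\log n$.

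Finally, we turn to voting. We exhibit a reversible society that has a very late shock election without the bias, and none with it.

**Literature review.** The paper draws on three lines of work.

**Social learning.** The speed of DeGroot (1974) learning is usually measured by eigenvalues or by worst-case beliefs (DeMarzo et al., 2003; Golub and Jackson, 2012). The closest paper is Gallo and Langtry (2020), whose model and belief consensus time we adopt. Shahrampour et al. (2014) show that a link failure reduces the spectral gap of a symmetric network. They caution that this orders their performance bounds, and not necessarily performance itself. Elboim et al. (2025) show, for a related averaging process, that i.i.d. opinions can converge much faster than worst-case ones. We compare two networks that start from the same beliefs.

**Sensitivity of mixing times.** It is known that strengthening links can slow a random walk. Improving on Ding and Peres (2013), Hermon and Peres (2018) show that a bounded increase in edge weights can multiply the mixing time of a bounded-degree graph by order $\log n$, and that this is optimal. Our symmetric example uses trees with stretched edges, a device found in their work and in Lubetzky and Sly (2011).

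Mixing times take the worst beliefs separately for each network. For that measure, the eigenvalue comparison limits the speed-up from confirmation bias to $O(\log n)$ in symmetric networks, and to $O(n)$ in reversible ones by Theorem 1.3 of Jerison (2013). Our examples exceed both limits. Our upper bounds also need a different argument, since the biased network may have an arbitrarily small spectral gap.

**Reversible Markov chains.** We adapt four existing tools:

- the analyticity of symmetric Markov semigroups (Liskevich and Perelmuter, 1995), and its reduction to two-point inequalities (Haase, 2015);
- the representation of a reversible chain by a pure birth chain (Micchelli and Willoughby, 1979; Fill, 2009; Miclo, 2010; Jerison, 2013);
- the use of entropy to bound how much a distribution moves (Shkolnikov, 2012; Benjamini et al., 2015);
- the variational inequality of Donsker and Varadhan (1975).

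To our knowledge, the resulting comparison theorems and their matching examples are new.

## 1 Model

**Agents and the network.** A *network* on $n\ge2$ agents is a row-stochastic, strongly connected matrix $T$. We always assume that it is *lazy*: $T_{ii}\ge1/2$ for all $i$. Its influence vector $s$ is the probability vector with $sT=s$. The network is *reversible* if $s_iT_{ij}=s_jT_{ji}$ for all $i,j$. It is *symmetric* if $T_{ij}=T_{ji}$, in which case $s_i=1/n$. A *society* is a network together with initial beliefs $x_0\in[0,1]^n$.

**Confirmation bias.** A bias of strength $q\in[0,1]$ cuts the link between $i$ and $j$ whenever $|x_0(i)-x_0(j)|>1-q$. The weights $T_{ij}$ and $T_{ji}$ move to $T_{ii}$ and $T_{jj}$ respectively. We call the resulting matrix $T^*$. It need not be strongly connected.

**Learning.** Beliefs at date $t$ are $x_t=T^tx_0$ without the bias and $x_t^*=(T^*)^tx_0$ with it. Write $\operatorname{osc}f=\max f-\min f$. The ranges
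$$R(t)=\operatorname{osc}x_t,\qquad R^*(t)=\operatorname{osc}x_t^*$$
are non-increasing in $t$.

**Definition 1.** The *belief consensus times* are $C(\epsilon)=\min\{t:R(t)<\epsilon\}$ and $C^*(\epsilon)=\min\{t:R^*(t)<\epsilon\}$. The *cumulative disagreement* of the biased society up to date $u$ is
$$D(u)=\sum_{v=0}^{u-1}R^*(v)\le u.$$

**Discussion.** We measure the speed-up by $C(2\epsilon)/C^*(\epsilon)$. The looser tolerance for the unbiased society means that a range stalling just above $\epsilon$ does not count as slow learning. It only makes examples harder to construct. Logarithms are natural. Unless stated otherwise, $c>0$ and $n_0$ are absolute constants, which we do not optimise.

## 2 How much confirmation bias can speed up learning

### 2.1 Symmetric networks

Our first theorem bounds disagreement without the bias in terms of disagreement with it, and shows that the bound is attained.

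**Theorem 1.**

*(i) In every symmetric society, for all $q$, $u\ge0$ and $t\ge1$,*
$$R(t)\le R^*(u)+7\sqrt{\frac{D(u)(\log n)^{3/2}}{t}}.$$

*(ii) Let $n\ge n_0$, $B\ge18$ and $1\le t\le Bn$. There is a symmetric society with at most $n$ agents, at most nine neighbours per agent, weight $1/B$ on every link between distinct agents, and beliefs in $\{0,\frac12,1\}$, with the following property. For every $q\in(0,\frac12]$, the matrix $T^*$ is strongly connected and $R^*(u)=(1-1/B)^u$ for all $u$, while*
$$R(t)\ge c\min\left\{1,\sqrt{\frac{B(\log n)^{3/2}}{t}}\right\}.$$

In part (ii), $R^*(u)\to0$ and $D(u)\to B$. The two parts therefore agree up to a constant, jointly in the size of the society, the date and the cumulative disagreement.

The example is built from the unit in Figure 1, which we call a *dispute*. Two linked centrists hold belief $1/2$. Each has two partisan friends, with beliefs $0$ and $1$. One further link joins opposing partisans, and it is the only link that the bias cuts.

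```
  a+ (1)      a- (0) . . . cut . . . b+ (1)      b- (0)
       \      /                           \      /
    centrist (1/2) ------------------- centrist (1/2)
```
*Figure 1: A dispute. Initial beliefs are in brackets.*

With the bias, each centrist is pulled equally in both directions and never moves. Her friends converge to her geometrically. Without the bias, $a^-$ and $b^+$ moderate each other, so the first centrist's belief rises and the second one's falls.

Now place disputes on the edges of a band of a binary tree, with the first centrist nearer the root. A branching centrist has two disputes below her and one above, so her belief rises. The offsetting fall occurs at the bottom of the band, and takes order $\log n$ periods to travel back up. The band thus emits a false signal that lasts for order $\log n$ periods.

A second band, above the first, passes this signal slowly towards the root. A delay of length $t$ made up of $\log n$ stages blurs a signal over only $t/\sqrt{\log n}$ periods. So the signal survives a delay of order $(\log n)^{3/2}$. The proof of part (i) shows that neither step can be improved.

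### 2.2 Reversible networks

Unequal influence can replace the branching of the tree, so that a line of agents suffices. The answer then depends on the number of links that are cut.

**Theorem 2.**

*(i) If the bias cuts $k$ links in a reversible society, then for all $u\ge0$ and $t\ge1$,*
$$R(t)\le R^*(u)+\frac{6\min\{k+1,n\}\sqrt n\,D(u)}{t}.$$

*(ii) Let $n\ge n_0$, $1\le k\le n/10$, $B\ge18$ and $t\ge Bn$. There is a reversible society with at most $n$ agents and beliefs in $\{0,\frac12,1\}$, with the following property. For every $q\in(0,\frac12]$, exactly $k$ links are cut, $T^*$ is strongly connected and $R^*(u)=(1-1/B)^u$ for all $u$, while*
$$R(t)\ge c\min\left\{1,\frac{k\sqrt n\,B}{t}\right\}.$$

### 2.3 Consensus times

Let $\Sigma_{\rm sym}(n,\epsilon)$ be the supremum of $C(2\epsilon)/C^*(\epsilon)$ over all $q$ and all symmetric societies with at most $n$ agents and $0<C^*(\epsilon)<\infty$. Define $\Sigma_{\rm rev}(n,\epsilon)$ in the same way for reversible societies.

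**Corollary 1.** *For every sufficiently small $\epsilon>0$, and all $n$ large enough in terms of $\epsilon$,*
$$\frac{c(\log n)^{3/2}}{\epsilon^2\log(1/\epsilon)}\le\Sigma_{\rm sym}(n,\epsilon)\le\frac{50(\log n)^{3/2}}{\epsilon^2},\qquad
\frac{c\,n^{3/2}}{\epsilon\log(1/\epsilon)}\le\Sigma_{\rm rev}(n,\epsilon)\le\frac{7n^{3/2}}{\epsilon}.$$

Reversibility cannot be weakened to the requirement that links are reciprocated.

**Remark 1.** For every $t$, there is a society of four agents, with all links reciprocated, such that $R(t)>1/13$ and $R^*(u)=(7/8)^u$ for all $u$ and all $q\in(0,\frac12]$.

## 3 Random initial beliefs

Suppose now that the network is fixed first, and the initial beliefs are then drawn independently from one distribution on $[0,1]$. We regard its mean $\bar x$ as the truth, and measure errors by
$$\Delta(t)=\max_i|x_t(i)-\bar x|,\qquad \Delta^*(t)=\max_i|x^*_t(i)-\bar x|.$$
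Note that $R\le2\Delta$ and $R^*\le2\Delta^*$. Independence lowers the exponent of $n$ from $3/2$ to $1/2$.

**Theorem 3.**

*(i) Fix a reversible network, $\epsilon>0$ and $t\ge1$, and let the initial beliefs be i.i.d. With probability at least $1-2/n$,*
$$\Delta(t)\le2\Delta^*(u)+4\epsilon\qquad\text{for all $q$ and all }u\le\frac{\epsilon^4t}{24\sqrt n\log n}.$$

*(ii) Fix $q\in(0,1)$ and $\epsilon\in(0,\frac14)$. There is $c_{q,\epsilon}>0$ such that, for all large $n$, there exist a reversible network with at most $n$ agents and dates $u\ge1$ and $t\ge c_{q,\epsilon}\,u\sqrt{n/\log n}$ with the following property. If the initial beliefs are i.i.d. uniform on $[0,1]$, then with probability at least $1-\epsilon$ the matrix $T^*$ is strongly connected and*
$$\Delta^*(u)<\epsilon,\qquad R(t)>1-\epsilon.$$

In part (ii), the biased society has learned the truth by date $u$, while the unbiased society still spans almost the whole range of opinion at date $t$. The opinion of a single slow-moving agent passes along a chain of individuals, and then slowly through a sequence of groups. The bias is very likely to break the chain. It leaves each group connected, and each group finds the truth by averaging its own signals.

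## 4 Shock elections

Let an agent vote Left when her belief is below $1/2$ and Right when it is above. Following Gallo and Langtry (2020), suppose that Left has a majority at the start and in the long run, and call a Right majority at an intermediate date a *shock election*. They show, under assumptions that include representative neighbourhoods, that shocks occur only with the bias. In general reversible networks the opposite can happen.

**Proposition 1.** *For every $n\ge n_0$ there is a reversible society with at most $n$ agents, whose consensus is at most $\frac12-c$, such that:*

*(i) with bias $q=\frac12$, Left wins at every date and $R^*(u)\le(17/18)^u$ for all $u$;*

*(ii) without the bias, there is a shock election at some date $t\ge c\,n^{3/2}$.*

The order of this date is the largest possible. In any reversible society satisfying (i), Theorem 2 gives $R(t)\le108\,n^{3/2}/t$. If the consensus is at most $\frac12-c$, everybody therefore votes Left after date $108\,n^{3/2}/c$.

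## 5 Conclusion

In lazy reversible networks, the effect of confirmation bias on eigenvalues has a definite sign, but its effect on the time to agreement does not. What carries over to beliefs is a quantitative comparison. It loses a factor $(\log n)^{3/2}$ in symmetric networks and $n^{3/2}$ in reversible ones, and both losses are necessary.

Our sharp examples are designed and asymptotic, so they do not call into question simulation evidence on standard random networks. We leave open the factor $\log(1/\epsilon)$ in Corollary 1, the power of $\log n$ in Theorem 3, and the largest speed-up for i.i.d. beliefs on symmetric networks.

## A Proofs

Let $T$ be reversible, and put $L=I-T$, $L^*=I-T^*$ and $H=\log(1/\min_is_i)$. We write $\|\cdot\|$ for the maximum norm and its operator norm. Operations on vectors are entrywise. Let $\langle f,g\rangle=\sum_is_if_ig_i$ and
$$\mathcal E(f,g)=\langle f,Lg\rangle=\tfrac12\sum_{i,j}s_iT_{ij}(f_i-f_j)(g_i-g_j).$$
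Links are cut in both directions, so $s_iT^*_{ij}=s_jT^*_{ji}$. Hence the same formula, with $T^*$ in place of $T$, gives $\langle f,L^*g\rangle$. If $X$ is the Markov chain with matrix $T$, then $x_t(i)=\mathbb E_i\,x_0(X_t)$.

Given $u$, put $y=x_0-x_u^*$ and $h=\sum_{v<u}x_v^*$. Since $x_t=T^tx_u^*+T^ty$, we have
$$y=L^*h,\qquad\|y\|\le1,\qquad\operatorname{osc}h\le D(u),\qquad R(t)\le R^*(u)+2\|T^ty\|.\tag{A.1}$$

### Some existing results

**Theorem A.1** (Bonami, 1970). *For $p\ge2$ and real $a,b$,*
$$\tfrac12\left(|a+b|^p+|a-b|^p\right)\le\left(|a|^2+(p-1)|b|^2\right)^{p/2}.$$

This extends to complex $a,b$. Indeed, $|a\pm b|^2=|a|^2+|b|^2\pm2\operatorname{Re}(a\bar b)$, so by convexity the left side can only increase when $a,b$ are replaced by $|a|,|b|$.

**Theorem A.2** (Jerison, 2013, Proposition 3.1). *Let $T$ be irreducible and reversible, with eigenvalues $0\le\theta_1\le\dots\le\theta_{n-1}<\theta_n=1$. Let $Q$ be the pure birth matrix with $Q_{jj}=\theta_j$ and $Q_{j,j+1}=1-\theta_j$. Every probability vector is the first row of some row-stochastic matrix $\Lambda$ with $\Lambda T=Q\Lambda$.*

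**Theorem A.3** (Hoeffding, 1963). *For independent $Z_j\in[0,1]$ and fixed weights $\beta_j$,*
$$\mathbb P\Big(\Big|\sum_j\beta_j(Z_j-\mathbb EZ_j)\Big|>\epsilon\Big)\le2\exp\Big(-2\epsilon^2\Big/\sum_j\beta_j^2\Big).$$

### Three lemmas for the upper bounds

The first lemma limits how quickly beliefs can change at a late date.

**Lemma A.1.** *For every lazy reversible network, $(t+1)\|T^tL\|\le\min\{3\sqrt H,\,6\sqrt n\}$.*

*Proof.* **Step 1.** Put $p=2H+1$, which exceeds $2$ because $H\ge\log2$. Let $\|f\|_p^p=\sum_is_i|f_i|^p$. The matrix $P=2T-I$ is stochastic and reversible. For a complex vector $f$, put $a_{ij}=(f_i+f_j)/2$ and $b_{ij}=(f_i-f_j)/2$. Then, for complex $\omega$,
$$((T+\omega L)f)_i=\sum_jP_{ij}(a_{ij}+\omega b_{ij}).$$
Suppose that $|\omega|\le(p-1)^{-1/2}$. Jensen's inequality, the symmetry of $s_iP_{ij}$ and Theorem A.1 give
$$\begin{aligned}\|(T+\omega L)f\|_p^p&\le\sum_{i,j}s_iP_{ij}\,\frac{|a_{ij}+\omega b_{ij}|^p+|a_{ij}-\omega b_{ij}|^p}{2}\\&\le\sum_{i,j}s_iP_{ij}\left(\frac{|f_i|^2+|f_j|^2}{2}\right)^{p/2}\le\|f\|_p^p.\end{aligned}$$
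So if $\|f\|\le1$, the polynomial $\omega\mapsto((T+\omega L)^{t+1}f)_i$ is bounded by $s_i^{-1/p}\le\sqrt e$ on the disc of radius $(2H)^{-1/2}$. Cauchy's estimate for its derivative at zero gives $(t+1)|(T^tLf)_i|\le\sqrt{2eH}\le3\sqrt H$.

**Step 2.** Let $Y$ be a chain with any lazy transition matrix $Q$, started at $i$. We claim that
$$(t+1)\sum_j|Q^{t+1}_{ij}-Q^t_{ij}|\le\sqrt{2\,\mathbb E[\text{number of moves in $t+1$ steps}]}.\tag{A.2}$$
Expand $(Q+\omega(Q-I))^{t+1}$ as a sum over paths and differentiate at $\omega=0$. This gives
$$(t+1)(Q^{t+1}-Q^t)_{ij}=\mathbb E\big[Z\,\mathbf 1\{Y_{t+1}=j\}\big],\qquad Z=\sum_{v=0}^t\xi_v.$$
Here $\xi_v=1$ if $Y_{v+1}\ne Y_v$, and $\xi_v=-\gamma_v/(1-\gamma_v)$ otherwise, where $\gamma_v=1-Q_{Y_vY_v}\le\frac12$. The $\xi_v$ are martingale differences with conditional variance $\gamma_v/(1-\gamma_v)\le2\gamma_v$. The bound $\mathbb E|Z|\le(\mathbb EZ^2)^{1/2}$ now proves (A.2).

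**Step 3.** If $t+1\le16n$, then (A.2) with $Q=T$ gives the bound $\sqrt{32n}\le6\sqrt n$. Otherwise, take $Q$ from Theorem A.2, which applies because $T$ is lazy. Let $\nu_t$ be the law at time $t$ of the $Q$-chain started at $1$. Each row of $T^t$ has the form $\nu_t\Lambda$, with $\Lambda$ stochastic and independent of $t$. Hence $\|T^tL\|\le\sum_j|\nu_{t+1}(j)-\nu_t(j)|$.

Let $\sigma$ be the time at which this chain first reaches a state $j$ with $\theta_j\ge\frac12$. It is a sum of fewer than $n$ independent geometric variables with success probabilities above $\frac12$. Its mean and variance are therefore at most $2n$, and Chebyshev's inequality gives
$$\mathbb P\big(\sigma>\tfrac{t+1}2\big)\le\frac{2n}{(3(t+1)/8)^2}\le\frac1{t+1}.$$
From time $\sigma$ onwards the chain is lazy and makes fewer than $n$ moves. Applying (A.2) conditionally on each value $\sigma\le(t+1)/2$ gives
$$(t+1)\sum_j|\nu_{t+1}(j)-\nu_t(j)|\le2+2\sqrt{2n}\le6\sqrt n.\qquad\square$$

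**Lemma A.2.** *If $f$ is real and $\langle f,f\rangle\le1$, then $|\langle f^2,y\rangle|\le2\sqrt{D(u)\,\mathcal E(f,f)}$.*

*Proof.* Subtract a constant from $h$ so that $0\le h\le D(u)$. For $a>0$ put $\psi=a+h$, so that $L^*\psi=y$. The arithmetic–geometric mean inequality gives
$$(f_i^2/\psi_i-f_j^2/\psi_j)(\psi_i-\psi_j)\le(f_i-f_j)^2.$$
Sum this with weights $s_iT^*_{ij}/2$ and use $T^*_{ij}\le T_{ij}$ for $i\ne j$. We obtain the Donsker–Varadhan inequality $\langle f^2/\psi,L^*\psi\rangle\le\mathcal E(f,f)$. Therefore
$$\langle f^2,y\rangle=a\langle f^2/\psi,y\rangle+\langle f^2,hy/\psi\rangle\le a\,\mathcal E(f,f)+D(u)/a.$$
Take the infimum over $a$. For the other sign, replace $h$ by $D(u)-h$. $\square$

The next argument is a version of the classical no-gain property of resistor networks.

**Lemma A.3.** *If $k$ links are cut, there is a vector $g$ with $Lg=y$ and $\operatorname{osc}g\le\min\{k+1,n\}\,D(u)$.*

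*Proof.* A solution $g$ exists because $\langle1,y\rangle=0$ and $T$ is strongly connected. Put $f=h-g$, so that $Lf=(L-L^*)h$. Take $z\in[\min f,\max f)$ and let $S=\{i:f_i>z\}$. Summing the equation over $S$ with weights $s_i$ gives
$$\sum_{i\in S,\,j\notin S}s_iT_{ij}(f_i-f_j)=\sum_{\substack{i\in S,\,j\notin S\\ ij\text{ cut}}}s_iT_{ij}(h_i-h_j).$$
The terms on the left are non-negative, and at least one is positive. So some cut link $ij$ satisfies $f_j\le z<f_i$ and $f_i-f_j\le\operatorname{osc}h$.

It follows that $[\min f,\max f)$ is covered by at most $k$ intervals of length at most $\operatorname{osc}h$. It also follows that consecutive values of $f$ differ by at most $\operatorname{osc}h$. Hence $\operatorname{osc}f\le\min\{k,n-1\}\operatorname{osc}h$, and the result follows from $g=h-f$. $\square$

**Averaging over dates.** For $w>0$, the matrix
$$G=(I+wL)^{-1}=\frac1{1+w}\sum_{v\ge0}\Big(\frac w{1+w}\Big)^vT^v$$
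is stochastic, with positive entries. Since $f=Gf+wLGf$, Lemma A.1 gives
$$\|T^tf\|\le2\|Gf\|\qquad\text{if }w=\frac t{3\sqrt H}\text{ or }w=\frac t{6\sqrt n}.\tag{A.3}$$
Fix an agent $i$ and put $\rho_j=G_{ij}/s_j$. Then $(Gf)_i=\langle\rho,f\rangle$ for every $f$. Taking $f=(I+wL)\varphi$ gives
$$\langle\rho,\varphi\rangle+w\,\mathcal E(\rho,\varphi)=\varphi_i\qquad\text{for every }\varphi.\tag{A.4}$$

### Two lemmas for the examples

Symmetric conductances $c_{ij}$ and masses $m_i\ge2\sum_jc_{ij}$ define a lazy reversible network by $T_{ij}=c_{ij}/m_i$ for $i\ne j$. Influence is proportional to mass.

A *line society* has centrists $0,\dots,N$, all with belief $\frac12$. Edge $e\in\{1,\dots,N\}$ joins $e-1$ and $e$ with conductance $c_e$. The edges $d+1,\dots,d+k$ carry disputes, where $d,k\ge1$. A dispute on edge $e$ adds four partisans, each of mass $Bc_e$:

- $a^+$ and $a^-$ are linked to $e-1$;
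- $b^+$ and $b^-$ are linked to $e$;
- $a^-$ is linked to $b^+$.

All five links have conductance $c_e$. Partisans marked $+$ have belief $1$, and those marked $-$ have belief $0$.

For $q\in(0,\frac12]$, exactly the links $a^-b^+$ are cut, so $T^*$ is strongly connected. Direct calculation gives $T^*(x_0-\frac12)=(1-1/B)(x_0-\frac12)$. Thus $R^*(u)=(1-1/B)^u$, and the centrists never move. The same holds when disputes are placed on the edges of a tree.

Let $\sigma_e$ be the time at which $X$ first hits centrist $e$, and put
$$\mu=\mathbb E_0\sigma_d,\qquad V=\operatorname{Var}_0\sigma_d,\qquad\mu'=\mathbb E_d\sigma_N.$$
Let $W_e$ be the total mass of the centrists $0,\dots,e-1$ and of the partisans on edges $1,\dots,e$.

**Lemma A.4.** *In a line society,*
$$\mu=\sum_{e\le d}\frac{W_e}{c_e},\qquad\mu'\le\sum_{e>d}\frac{W_e}{c_e},\qquad V\le\mu\,\Big(\max_{e\le d}\frac{W_e}{c_e}\Big)^2\max_{0\le i<d}(1-T_{ii}).$$

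*Proof.* The function $\phi(i)=\mathbb E_i\sigma_e$ satisfies $L\phi=1$ on the agents counted in $W_e$. Their only outside neighbour is centrist $e$. Summing with masses gives $W_e=\sum_ic_{ie}\phi(i)\ge c_e\phi(e-1)$, where the sum is over those agents. Equality holds when edge $e$ has no dispute. The first two claims follow by adding passage times.

Now take $\phi(i)=\mathbb E_i\sigma_d$. The process $\phi(X_v)+v$, stopped at $\sigma_d$, is a martingale that starts at $\mu$ and ends at $\sigma_d$. At a state $i<d$, its increment has conditional variance at most $(1-T_{ii})\max_{e\le d}(W_e/c_e)^2$. The expected number of increments is $\mu$. $\square$

**Lemma A.5.** *Let $S$ consist of all agents other than the centrists $d+k,\dots,N$. Suppose that $S$ has total mass at most $m_N/16$, and that $t\le\mu-4\sqrt V$. Then, at some date $v\ge t$,*
$$R(t)\ge x_v(0)-\frac12\ge\frac{Bk}{288(\sqrt V+\mu')}.$$

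*Proof.* For a centrist $e$, let $g(e)$ be the number of disputes on edges $1,\dots,e$. In a dispute on edge $e$, write $\gamma=g(e-1)$ and set
$$g(a^+)=\gamma-2,\quad g(a^-)=\gamma+1,\quad g(b^+)=\gamma,\quad g(b^-)=\gamma+3.$$
This edge and its dispute contribute $c_e(1-2+1)=0$ to $\sum_jc_{ij}(g(j)-g(i))$ at $i=e-1$, and $c_e(-1-1+2)=0$ at $i=e$. At a partisan marked $\pm$, the sum equals $\pm2c_e$. Hence $(T-I)g=\frac4B(x_0-\frac12)$. Writing $F(v)=\mathbb E_0\,g(X_v)$, we get
$$F(v+1)-F(v)=\frac4B\Big(x_v(0)-\frac12\Big).\tag{A.5}$$
Note that $-2k\le g\le3k$, that $g(X_v)=0$ before $\sigma_d$, and that $g=k$ outside $S$.

Put $t_1=\lfloor\mu-4\sqrt V\rfloor\ge t$ and $t_2=\lceil\mu+4\sqrt V+16\mu'\rceil$. Chebyshev's inequality gives $\mathbb P_0(\sigma_d\le t_1)\le\frac1{16}$, so $F(t_1)\le3k/16$.

Chebyshev's and Markov's inequalities give $\mathbb P_0(\sigma_N>t_2)\le\frac18$. Since the masses are stationary, $\mathbb P_N(X_v\in S)\le m(S)/m_N\le\frac1{16}$ for every $v$. Thus $\mathbb P_0(X_{t_2}\in S)\le\frac3{16}$, and $F(t_2)\ge k-9k/16=7k/16$.

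So $F$ rises by at least $k/4$ in $t_2-t_1\le18(\sqrt V+\mu')$ periods. By (A.5), the second inequality of the lemma holds at some $v\in[t_1,t_2)$. The influence-weighted mean belief is always $\frac12$, so $R(t)\ge R(v)\ge x_v(0)-\frac12$. $\square$

### Proof of Theorem 1

**Part (i).** Take $w=t/(3\sqrt H)$ and use $\varphi=\log\rho$ in (A.4). We have $\langle\rho,\log\rho\rangle\ge0$ by Jensen's inequality, and $\log\rho_i\le H$. Since $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$ for $a,b>0$,
$$\mathcal E(\sqrt\rho,\sqrt\rho)\le\tfrac14\mathcal E(\rho,\log\rho)\le\frac H{4w}.$$
Lemma A.2 with $f=\sqrt\rho$ gives $|(Gy)_i|\le\sqrt{D(u)H/w}$ for every $i$. By (A.1) and (A.3),
$$R(t)\le R^*(u)+4\sqrt{3D(u)H^{3/2}/t}.$$
This holds in every reversible network. In a symmetric one $H=\log n$, and $4\sqrt3<7$.

**Part (ii). Step 1: the network.** Put
$$J=\lfloor\log_{16}(n/3)\rfloor,\quad r=\max\{t/B,\,J^{3/2}\},\quad\ell=\lceil2\sqrt{r/J}\rceil,\quad\ell'=\lceil\sqrt r/J^{3/4}\rceil.$$
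For large $n$ we have $r\le n$, $\ell'\le\ell\le3\sqrt{r/J}$ and $\ell'\le2\sqrt r/J^{3/4}$.

Take a complete binary tree with $4J$ generations of edges. Replace each edge in generations $1,\dots,J$ by a path of $\ell$ edges. Replace each edge in generations $J+1,\dots,2J$ by a path of $\ell'$ edges. All these vertices are centrists. Put a dispute on every edge of the second band, with $a^\pm$ attached to the endpoint nearer the root. Give every link weight $1/B$. Degrees are at most nine, so the network is lazy.

The first two bands contain at most $2\ell2^J+10\ell'4^J\le12\ell4^J$ agents. Since $n<48\cdot16^J$, we have $\ell\le21\cdot4^J/\sqrt J$. These bands therefore contain at most $16^J/16$ agents when $n$ is large. The rest of the tree has at most $2\cdot16^J$ agents, so there are at most $n$ in total.

**Step 2: reduction to a line.** Classify agents by depth and, for partisans, by role. The weight that an agent puts on each class depends only on her own class. Beliefs therefore evolve exactly as in the line society with
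$$c_e=2^j\text{ for $e$ in generation }j,\quad m_0=B,\quad m_e=Bc_e,\quad d=J\ell,\quad k=J\ell'.$$
Here $m_N=B\,16^J$, so the mass condition of Lemma A.5 holds by Step 1.

**Step 3: passage times.** In generations $1,\dots,J$ we have $W_e/c_e\le2B\ell$. In generations $2,\dots,J$ we also have $W_e/c_e\ge B\ell/2$. For $i<d$ we have $1-T_{ii}\le3/B$. Lemma A.4 gives
$$\tfrac12(J-1)B\ell^2\le\mu\le2JB\ell^2,\qquad V\le24JB^2\ell^4.$$
Hence $\sqrt V\le45Br/\sqrt J$, and for large $J$,
$$\mu-4\sqrt V\ge JB\ell^2/4\ge Br\ge t.$$

In a generation $j$ with $J<j\le2J$, we have $W_e/c_e\le B(2\ell2^{J-j}+10\ell')$. For $j>2J$, we have $W_e/c_e\le B(2\ell2^{J-j}+10\ell'2^{2J-j}+1)$. Summing over edges gives
$$\mu'\le B(2\ell\ell'+22J\ell'^2)\le100Br/\sqrt J.$$
Finally, $k\ge J^{1/4}\sqrt r$. Lemma A.5 yields
$$R(t)\ge\frac{J^{3/4}}{288\cdot145\sqrt r}=\frac1{288\cdot145}\min\left\{1,\sqrt{BJ^{3/2}/t}\right\}.$$
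Since $J$ has order $\log n$, this proves the claim. $\square$

### Proof of Theorem 2

**Part (i).** Take $g$ from Lemma A.3, and subtract a constant so that $2\|g\|=\operatorname{osc}g$. By (A.1), $R(t)\le R^*(u)+\|T^tL\|\operatorname{osc}g$. Now apply Lemma A.1.

**Part (ii).** Take a line society with $d=\lfloor n/3\rfloor$, $N=d+k$ and $c_e=2^e$. It has $d+1+5k\le n$ agents. Put $\alpha=4t/d\ge B$. Let $m_e=\alpha2^e$ for $e<d$, and $m_e=B2^e$ for $d\le e<N$. Let $m_N$ be sixteen times the total mass of everyone else. The total conductance at centrist $e$ is at most $9\cdot2^e$, so the network is lazy.

For $e\le d$ we have $W_e/c_e=\alpha(1-2^{-e})$. For $e>d$ we have $W_e\le\alpha2^d+9B2^e$. For $i<d$ we have $1-T_{ii}\le3/\alpha$. Lemma A.4 gives
$$2t\le\mu\le4t,\qquad V\le48t^2/d,\qquad\mu'\le\alpha+9Bk.$$
Once $d\ge768$, we have $\mu-4\sqrt V\ge t$. By Lemma A.5, at some date $v\ge t$,
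$$R(t)\ge x_v(0)-\frac12\ge\frac{Bk}{288(11t/\sqrt d+9Bk)}\ge c\min\left\{1,\frac{k\sqrt n\,B}t\right\}.\tag{A.6}$$
$\square$

### Proof of Corollary 1

For the upper bounds, put $u=C^*(\epsilon)$ in part (i) of Theorems 1 and 2, and use $D(u)\le u$. Then $R(t)<2\epsilon$ at $t=\lceil49u(\log n)^{3/2}/\epsilon^2\rceil$ and at $t=\lceil6un^{3/2}/\epsilon\rceil$ respectively.

For the lower bounds, use part (ii) of each theorem with $B=18$. Then $C^*(\epsilon)\le18\log(1/\epsilon)+1$. Let $c$ be the constant in that theorem, and let $\epsilon\le c/2$. In the symmetric case, take $t=\lfloor18c^2(\log n)^{3/2}/(4\epsilon^2)\rfloor$. In the reversible case, take $k=\lfloor n/10\rfloor$ and $t=\lfloor9ck\sqrt n/\epsilon\rfloor$. For large $n$ these dates lie in the permitted ranges, and $R(t)\ge2\epsilon$. Hence $C(2\epsilon)>t$. $\square$

### Proof of Remark 1

Take $x_0=(1,0,\frac12,\frac12)$ and the off-diagonal weights
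$$T_{12}=T_{13}=T_{23}=T_{31}=T_{32}=\tfrac18,\qquad T_{21}=\tfrac14,\qquad T_{34}=T_{43}=\delta.$$
The bias cuts only the link between agents 1 and 2, after which $x_u^*-\frac12=(7/8)^u(x_0-\frac12)$.

Without the bias and with $\delta=0$, the first three agents have influences $(\frac5{12},\frac14,\frac13)$ among themselves and converge to $\frac7{12}$. Agent 4 stays at $\frac12$. So $R(t)\ge\frac1{12}$ for every $t$. For a given $t$, continuity gives $R(t)>\frac1{13}$ when $\delta>0$ is small. $\square$

### Proof of Theorem 3

**Part (i).** Take $w=t/(6\sqrt n)$ and $\kappa=\epsilon^2/\log n$. Fix $i$, and let $\rho$ be as in (A.4). The set $S=\{l:G_{il}>\kappa\}$ has at most $1/\kappa$ elements.

For $l\in S$, apply (A.4) to $\varphi=\min\{\rho,\rho_l\}$. This gives
$$w\,\mathcal E(\varphi,\varphi)\le w\,\mathcal E(\rho,\varphi)\le\varphi_i\le\rho_l.$$
So $f^l=\varphi/\sqrt{\rho_l}$ satisfies $\mathcal E(f^l,f^l)\le1/w$. It also satisfies $(f^l)^2\le\rho$, with equality at $l$. Put $f=\max_{l\in S}f^l$, or $f=0$ if $S$ is empty. Then $f^2\le\rho$, with equality on $S$, and
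$$\mathcal E(f,f)\le\sum_{l\in S}\mathcal E(f^l,f^l)\le\frac1{\kappa w}.$$

Now decompose
$$(G(x_0-\bar x))_i=\langle\rho-f^2,x_0-\bar x\rangle+\langle f^2,x_u^*-\bar x\rangle+\langle f^2,y\rangle.$$
The weights $s_j(\rho_j-f_j^2)$ do not depend on $x_0$, $q$ or $u$. They lie in $[0,\kappa]$ and sum to at most one. By Theorem A.3, the first term has absolute value at most $\epsilon$, except with probability $2/n^2$.

The second term has absolute value at most $\Delta^*(u)$. By Lemma A.2, the third has absolute value at most $2\sqrt{u/(\kappa w)}$, which is at most $\epsilon$ for $u$ in the stated range. A union bound over $i$ and (A.3) complete the proof.

**Part (ii). Step 1: a hierarchical network.** Put $\eta=\epsilon/20$ and $p=\lceil2/(1-q)\rceil$. We will choose constants $J$, $F$ and $A$ that depend only on $q$ and $\epsilon$. Put $M=\lceil A\log n\rceil$ and $K=\lfloor n/(2JM)\rfloor$. A small $\delta>0$ is chosen after $n$.

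A *group* is a set of $M$ agents who put weight $1/(4M)$ on each other. Weight placed on a group is split equally among its members. We define a matrix $P$ with one group called the *hub*, and $J$ identical branches. A branch consists of groups $\Gamma_1,\dots,\Gamma_K$, single *relays* $a_1,\dots,a_F$, and a single *source* $a_{F+1}$. The further weights are as follows.

- Each member of $\Gamma_j$ puts weight $\beta=\delta\sqrt K/\eta^2$ on $\Gamma_{j+1}$, or on $a_1$ if $j=K$.
- Relay $a_j$ puts weight $\frac14$ on $a_{j+1}$ and $\eta/(4F)$ on the hub.
- The source puts weight $\delta$ on the hub.

All remaining weight is on self-links, and it exceeds $\frac12$ when $\delta$ is small. There are $M+J(KM+F+1)\le n$ agents when $n$ is large.

Divide $[0,1]$ into $p$ equal intervals. No link between beliefs in the same or adjacent intervals is cut. Consider three events.

(a) Some source has belief below $\eta$, and some source has belief above $1-\eta$.

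(b) In every branch, some link between consecutive relays is cut.

(c) In every group, the mean belief is within $\eta$ of $\frac12$, and each interval contains at least $M/(2p)$ beliefs.

Event (a) fails with probability at most $2(1-\eta)^J$. Disjoint links are cut independently with probability $q^2$, so (b) fails with probability at most $J(1-q^2)^{\lfloor F/2\rfloor}$. By Theorem A.3, (c) fails with probability at most $n(2e^{-2\eta^2M}+2pe^{-M/(2p^2)})$. Choose $J$, then $F$, then $A$ so that each bound is at most $\epsilon/3$. From now on, assume (a)–(c).

**Step 2: learning with the bias.** By (c), every group stays connected, and anyone who listens to a group keeps at least a fraction $1/(2p)$ of that weight. Let $U$ consist of all groups, together with the relays that precede the first cut link in their chain. Under $P^*$, agents in $U$ listen only to agents in $U$.

When $\delta=0$, each group converges to its own mean, and each relay in $U$ converges to the mean of the hub. There are finitely many patterns of cut links, so the convergence is uniform. Hence there is a date $t_0$, independent of the beliefs, at which all beliefs in $U$ are within $2\eta$ of $\frac12$. By continuity, which is again uniform in the beliefs, they are within $3\eta$ of $\frac12$ at $t_0$ for all small $\delta$. They remain so afterwards, because $U$ listens only to itself.

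For small $\delta$, every agent outside $U$ keeps weight at least $\delta/(2p)$ on the hub. Therefore $\Delta^*(u)\le4\eta$ at
$$u=t_0+\lceil(2p/\delta)\log(1/\eta)\rceil\le(3p/\delta)\log(1/\eta).$$

**Step 3: learning without the bias.** Start the chain with matrix $P$ in a group $\Gamma_1$. Its hitting time of $a_1$ is a sum of $K$ independent geometric variables. It has mean $K/\beta=\eta^2\sqrt K/\delta$ and variance at most $K/\beta^2=\eta^4/\delta^2$. So it lies within $\eta/\delta$ of its mean, except with probability $\eta^2$.

From $a_1$, the chain exits to the hub before reaching the source with probability at most $\eta$. It spends an expected time of at most $4F$ on relays. For small $\delta$, this time exceeds $\eta/\delta$ with probability at most $\eta$.

Put $t=\lceil K/\beta+2\eta/\delta\rceil$. With probability at least $1-3\eta$, the chain reaches the source during $[t-4\eta/\delta,\,t]$. It then leaves by date $t$ with probability at most $4\eta$. So at date $t$, members of $\Gamma_1$ put weight at least $1-7\eta$ on the initial belief of their source. By (a), $R(t)\ge1-16\eta$. Moreover,
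$$\frac tu\ge\frac{\eta^2\sqrt K}{3p\log(1/\eta)}\ge c_{q,\epsilon}\sqrt{n/\log n}.$$

**Step 4: reversibility.** Give agents integer ranks $r(i)$ in the order $\Gamma_1<\dots<\Gamma_K<a_1<\dots<a_{F+1}<\text{hub}$. The matrix $P$ is symmetric within each rank, and otherwise puts weight only on higher ranks. Whenever $r(i)<r(j)$, add the reverse weight $T_{ji}=\lambda^{r(j)-r(i)}P_{ij}$, taken from $j$'s self-link. Leave the other weights unchanged.

For small $\lambda>0$, the matrix $T$ is lazy, strongly connected and reversible, with $s_i$ proportional to $\lambda^{-r(i)}$. By (c), $T^*$ is strongly connected. As $\lambda\to0$, we have $T\to P$ and $T^*\to P^*$ uniformly in the beliefs, while $u$ and $t$ stay fixed. So for small $\lambda$,
$$\Delta^*(u)\le5\eta<\epsilon,\qquad R(t)\ge1-17\eta>1-\epsilon.\qquad\square$$

### Proof of Proposition 1

Take the society of Theorem 2(ii) with $n'=\lfloor n/2\rfloor$ in place of $n$, and with $k=\lfloor n'/10\rfloor$, $B=18$ and $t=\lceil(n')^{3/2}\rceil$. By (A.6), centrist $0$ has belief at least $\frac12+\eta$ at some date $v\ge t$, for an absolute constant $\eta\in(0,\frac14)$.

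Replace her by $n'$ copies, each with a fraction $1/n'$ of her mass and conductance. This preserves reversibility and all belief paths. There are now at most $n$ agents, and the copies form a strict majority. Next, multiply every initial belief by $1-\eta$. At $q=\frac12$ the same links are cut, and the consensus is $(1-\eta)/2$.

With the bias, the copies stay at $(1-\eta)/2$, so Left always wins. Without it, Left wins at date $0$ and in the long run. At date $v$, however, the copies have belief at least $(1-\eta)(\frac12+\eta)>\frac12$, so Right wins. $\square$
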